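\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb N}
\newcommand{\Proc}{\mathbb P}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\OWN}{\mathrm{OWN}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\PS}{\text{\normalfont\scshape PartSynth}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\Lasso}{\mathrm{Lasso}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Valid}{\mathrm{Valid}}
\newcommand{\Race}{\mathrm{Race}}
\newcommand{\Ahead}{\mathrm{Ahead}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\begin{document}
\title{Synthesis for data words with a separate order for each player}
\author{Claude}
\date{Autonomous unpublished manuscript}
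\maketitle

\begin{abstract}
Grange and Lehaut showed that, with processes partitioned between System and Environment, synthesis on data words is decidable for $\FO[\sim]$ and undecidable for two-variable logic with order or successor. We prove that two-variable synthesis is decidable with both order and successor, provided that the actions of each player are ordered separately, so that their interleaving is invisible. The result holds for a larger logic, which contains $\FO[\sim]$ and prefix first order logic, and it allows any given number of shared processes. Decidability is lost if one comparison between the players is added, or if the players must have equally many processes.
\end{abstract}

\section{Introduction}

In reactive synthesis, one looks for a strategy with which System meets a specification against every behaviour of Environment. When the number of components is not known in advance, executions are modelled by data words, in which each position records an action and the process that performed it. The question is then whether System wins for some numbers of processes~\cite{BBLS20}.

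Suppose that each process belongs to one of the two players. Grange and Lehaut~\cite{GL23} proved that the problem is then decidable for $\FO[\sim]$, a logic that tests whether two actions come from the same process but ignores their order. They later allowed a limited use of the order inside each process~\cite{GL24}. Neither logic can say anything about the order of actions on different processes. This rules out basic coordination properties, such as a barrier (no process starts before all are ready) or a lock (an acquisition is directly followed by a release on the same process). The obstacle is that adding the order or the successor of the execution makes the problem undecidable, already with two variables~\cite{GL23}.

We show that different processes can be compared after all. It suffices to replace the order of the execution by two orders, one on all the actions of System and one on all the actions of Environment. Synthesis is then decidable for two-variable logic with these orders and their successors. It remains decidable when this logic is nested with two forms of monadic second order logic, and when a given number of processes are shared. Conditions on the two players can be combined freely, and strategies still observe the whole execution. Only the specification is blind to the interleaving.

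The earlier proofs show that, beyond an explicit threshold, an additional process never harms Environment. In our setting this is false. Instead, we view the game as a Wadge game and describe what Environment can do with $n$ processes by a finite tree. By Kruskal's theorem, finitely many of these trees lie below all the others. The main step is to show that the set of numbers of processes with which a player can realise a given tree is effectively ultimately periodic. This tells us both when we have found enough trees and whether System can answer one of them.

\section{Preliminaries}

\paragraph*{Data words.}
We use the model of~\cite{BBLS20,GL23}. Let $A=A_S\uplus A_E$ be a finite set of actions. Let $\Proc_S,\Proc_E,\Proc_{SE}\subseteq\N$ be disjoint finite sets: the private processes of System, those of Environment, and the shared processes. Player $i\in\{S,E\}$ uses the letters in $\Sigma_i:=A_i\times(\Proc_i\cup\Proc_{SE})$. A \emph{data word} is an element $w$ of $\Sigma^\infty:=\Sigma^*\cup\Sigma^\omega$, where $\Sigma:=\Sigma_S\cup\Sigma_E$. Its projection on $\Sigma_i$ is written $w_i$. An infinite product of finite words may be finite; in particular $\varepsilon^\omega=\varepsilon$.

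The structure associated with $w$ has one element per position and one per process. It has a unary predicate for each action and for each of $\Proc_S,\Proc_E,\Proc_{SE}$. The equivalence $\sim$ groups each process with its positions. The order and successor on positions are $<$ and $+1$.

\paragraph*{Logics.}
We write $x\prec y$ if $x<y$ and both positions were played by the same player. We write $x\lessdot y$ if $y$ is the successor of $x$ for $\prec$, whatever the other player did in between. Finally, $x\lesssim y$ stands for $x\prec y\land x\sim y$. Consider the three logics
\[
\FO^2[\sim,\prec,\lessdot],\qquad \MSO[\sim,\lesssim],\qquad \MSO[\prec].
\]
Here $\FO^2$ is first order logic with two variables, $\MSO$ is monadic second order logic, and equality and all unary predicates are always available. A formula is \emph{unary} if it has no free set variable and at most one free first order variable.

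The logic $\OWN$ is the least set of unary formulas that contains those of the three logics, and in which any formula already constructed may be used as an additional unary predicate in any of the three. Thus $\OWN$ contains $\FO[\sim]$ and is closed under Boolean operations. Both properties from the introduction lie in its two-variable part. For instance, the lock is expressed by
\[
\forall x\,\forall y,\ \big(\mathrm{acq}(x)\land x\lessdot y\big)\to\big(\mathrm{rel}(y)\land x\sim y\big).
\]

We call a formula $\theta(x)$ \emph{elementary} if it is
\begin{itemize}
\item[(i)] of the form $\exists y,\chi(x,y)$, with $\chi$ quantifier-free over $\sim,\prec,\lessdot$, or
\item[(ii)] a unary formula of $\MSO[\sim,\lesssim]$, or
\item[(iii)] a unary formula of $\MSO[\prec]$.
\end{itemize}
Every formula of $\OWN$ can be rewritten as a nesting of elementary formulas, a sentence being regarded as a formula with a dummy free variable.

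\paragraph*{Synthesis.}
A \emph{strategy} for System is a map $\mathcal S:\Sigma^*\to\Sigma_S\cup\{\varepsilon\}$. A data word $w$ is \emph{compatible} with $\mathcal S$ if each of its letters from $\Sigma_S$ is the value of $\mathcal S$ on the preceding prefix, and $\mathcal S(w)=\varepsilon$ when $w$ is finite. It is \emph{fair} if it has infinitely many letters from $\Sigma_S$ whenever $\mathcal S$ differs from $\varepsilon$ on infinitely many of its prefixes. The strategy is \emph{winning} for a sentence $\varphi$ if every compatible fair data word satisfies $\varphi$.

Let $\Win_k(\varphi)$ be the set of pairs $(n_S,n_E)$ such that System has a winning strategy when $|\Proc_S|=n_S$, $|\Proc_E|=n_E$ and $|\Proc_{SE}|=k$. The processes are \emph{partitioned} when $k=0$. The problem $\PS(\mathfrak L)$ asks, given $A$ and a sentence $\varphi$ of the logic $\mathfrak L$, whether $\Win_0(\varphi)\neq\emptyset$.

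\paragraph*{Tools.}
We rely on the following classical facts.
\begin{itemize}
\item[(F1)] $\MSO$ on finite and infinite words translates effectively into deterministic finite and Muller automata~\cite{Tho97}. In a game over finite alphabets with an $\omega$-regular winning condition, one of the players has a finite-memory winning strategy~\cite{BL69}.
\item[(F2)] The \emph{$q$-type} of a structure, possibly with a distinguished element, is its theory up to quantifier depth $q$. For $\FO$ and for $\MSO$, the $q$-type of a disjoint union, or of a finite or infinite concatenation of ordered words, is determined by the $q$-types of the parts. Over a finite signature there are finitely many $q$-types, and binary union, binary concatenation and $\omega$-power are computable on them~\cite{She75,Mak04}.
\item[(F3)] A \emph{data automaton} relabels a finite data word with a nondeterministic letter-to-letter transducer, which does not see the processes, and checks that the new labels of each occurring process form a word of a given regular language. On finite data words, every sentence of $\FO^2[\sim,<,+1]$ translates effectively into a data automaton. The label sequences of the words accepted by a data automaton effectively form the language of a vector addition system with states (VASS), with $\varepsilon$-transitions and acceptance by reachability~\cite{BDMSS11}.
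\item[(F4)] VASS languages over one letter are effectively regular~\cite{HJ94}; see also~\cite[Main Theorem~A]{ASSZ24}. In other words, their sets of lengths are effectively ultimately periodic.
\item[(F5)] Finite trees labelled in a well-quasi-order are well-quasi-ordered by homeomorphic embedding~\cite{Kru60}. Such an embedding weakly increases labels and maps the children of a node to descendants of its image. Every subset $Z$ of a well-quasi-order has a finite subset $Z_0$ such that each element of $Z$ lies above an element of $Z_0$.
\end{itemize}

\paragraph*{Known results.}
Boja\'nczyk et al.~\cite{BDMSS11} proved that satisfiability is decidable for $\FO^2[\sim,<,+1]$ and undecidable with three variables. B\'erard et al.~\cite{BBLS20} introduced the synthesis problem above, and solved it for $\FO[\sim]$ when $n_E$ and $k$ are both fixed. The main theorem of~\cite{GL23} is that $\PS(\FO[\sim])$ is decidable. The same paper shows undecidability for $\PS(\FO^2[\sim,<])$, for $\PS(\FO^2[\sim,+1])$, and for $\FO^2[\sim]$ with unboundedly many shared processes.

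The closest work to ours is~\cite{GL24}. It proves decidability with partitioned processes for prefix first order logic $\FO^{\mathrm{pref}}[\lesssim]$, a fragment of $\FO[\sim,\lesssim]$ that contains $\FO[\sim]$, and it asks about the whole of $\FO[\sim,\lesssim]$.

\paragraph*{Contributions.}
Table~\ref{tab:results} places our results among these. The main one is Theorem~\ref{th:main}: synthesis is decidable for $\OWN$, for any given $k$. The logics with order inside each process are special cases, but the point of the theorem is that both players may have unboundedly many processes whose actions are compared with one another. It also decides whether System wins for \emph{all} $(n_S,n_E)$, and it allows separate periodic constraints on $n_S$ and $n_E$. Theorems~\ref{th:cut} and~\ref{th:diag} show that two small further steps lead to undecidability.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
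\begin{tabular}{|c|c|c|}
\hline
Logic & Some $(n_S,n_E)$ & Some $(n_S,n_E)$ with $n_S=n_E$\\
\hline
$\FO^2[\sim]$, $\FO[\sim]$ & decidable~\cite{GL23} & \textbf{undecidable} (Th.~\ref{th:diag})\\
$\FO^{\mathrm{pref}}[\lesssim]$ & decidable~\cite{GL24} & \textbf{undecidable} (Th.~\ref{th:diag})\\
$\FO^2[\sim,\prec,\lessdot]$ & \textbf{decidable} (Th.~\ref{th:main}) & \textbf{undecidable} (Th.~\ref{th:diag})\\
$\OWN$ & \textbf{decidable} (Th.~\ref{th:main}) & \textbf{undecidable} (Th.~\ref{th:diag})\\
$\FO^2[\sim,\prec,\lessdot,\cut]$ & \textbf{undecidable} (Th.~\ref{th:cut}) & \textbf{undecidable} (Th.~\ref{th:diag})\\
\hline
\end{tabular}
\caption{Synthesis with partitioned processes. Entries in bold are proved here. The predicate $\cut$ marks the position just before the first action of Environment.}
\label{tab:results}
\end{table}

\section{\texorpdfstring{$\OWN$}{OWN} with a given number of shared processes}

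Throughout this section we fix $A$, a sentence $\varphi\in\OWN$ and a number $k$ of shared processes. All constructions are effective in these data.

\subsection{Separating the players}

A \emph{plain data word} over a finite alphabet $B$ is a finite or infinite word $u$ over $B\times\N$ in which finitely many processes occur. Its structure has positions only, and $\prec$ and $\lessdot$ are its usual order and successor. We write $\lab(u)\in B^\infty$ for its sequence of labels, and $u|p$ for the sequence of labels on process $p$.

A \emph{header} of size $n$ for player $i$ is a plain data word
\[
(\square^i_1,p_1)\cdots(\square^i_k,p_k)\,(\square^i,p_{k+1})\cdots(\square^i,p_{k+n}),
\]
where the labels are new and the processes are pairwise distinct. Given the sets of processes, let $g_i$ be a header listing first $\Proc_{SE}$, in the same order for both players, and then $\Proc_i$. The \emph{view} of player $i$ on $w$ is the plain data word $g_iw_i$.

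\begin{lemma}\label{lem:split}
One can compute a finite set $\Gamma$ of $\OWN$ sentences on plain data words and a relation $R_\varphi\subseteq C\times C$, where $C:=2^\Gamma$, such that for all $n_S,n_E$ and all data words $w$,
\[
w\models\varphi\iff\big(\tp(g_Ew_E),\tp(g_Sw_S)\big)\in R_\varphi .
\]
Here $\tp(u)$ is the set of sentences of $\Gamma$ that hold in $u$.
\end{lemma}

\begin{proof}
We first translate $\varphi$ to the disjoint union of the two views, in which no binary relation holds across views. Header positions stand for processes. The quantifiers are relativised so as to skip the positions labelled $\square^E_1,\dots,\square^E_k$, which are duplicates. The relations $\prec,\lessdot,\lesssim$ are restricted to positions outside the headers. With $\mathrm{sh}_j(x):=\exists y,\ y\sim x\land(\square^S_j(y)\lor\square^E_j(y))$, the atom $x\sim y$ becomes
\[
x\sim y\ \lor\ \bigvee_{j\le k}\big(\mathrm{sh}_j(x)\land\mathrm{sh}_j(y)\big).
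\]
The result is still in $\OWN$.

Next, let $\psi(x)\in\OWN$ and let $x$ range over one view. We claim that the truth of $\psi(x)$ in the union is a computable Boolean combination of $\OWN$ formulas evaluated at $x$ in that view, and of $\OWN$ sentences each evaluated in a single view.

For elementary formulas of kinds (ii) and (iii) this is (F2). For kind (i), distinguish whether $y$ is in the view of $x$ or in the other one. In the second case all binary atoms between $x$ and $y$ are false, so $\chi$ is a disjunction of conjunctions $\chi_1(x)\land\chi_2(y)$, and the claim follows.

For a nested formula, apply the claim to the inner formulas, and distinguish cases according to the truth values of the finitely many sentences obtained. In each case, every inner predicate is defined in each view by a formula of that view alone. Apply the elementary case to the outer formula and substitute these definitions. This proves the claim.

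On a nonempty union, $\varphi$ is equivalent to $\exists x,\varphi$. By the claim it is therefore a Boolean combination of sentences about single views. The empty union is recognised by such sentences too, and is treated as a separate case. Let $\Gamma$ collect all the sentences used.
\end{proof}

A \emph{colouring} is a map $c:\Theta^\infty\to C$, where $\Theta$ is a finite alphabet. It is \emph{regular} if each colour class is $\MSO$-definable. For a header $g_i$ of size $n$, define
\[
c^i_n:\Sigma_i^\infty\to C,\qquad u\mapsto\tp(g_iu).
\]
Up to a renaming of processes, this depends only on $i$ and $n$. It is effectively regular, because $\sim$ is definable from the letters once the processes are fixed.

Let $c:\Theta^\infty\to C$ and $d:\Delta^\infty\to C$ be regular colourings, and let $R\subseteq C\times C$. Consider the following variant of Wadge's game~\cite{Wad83}. In each of $\omega$ rounds, First picks a symbol in $\Theta\cup\{\#\}$, and then Second picks one in $\Delta\cup\{\#\}$. Erasing $\#$ leaves two words $u\in\Theta^\infty$ and $v\in\Delta^\infty$. Second wins if $(c(u),d(v))\in R$. We write $c\le_Rd$ if Second has a winning strategy, and $c\le d$ when $R$ is equality.

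When describing a strategy, we may let a player output finite words. The letters are put in a queue and played one per round, which yields the same outcome. Composing strategies gives
\begin{equation}\label{eq:trans}
c\le c'\ \text{ and }\ c'\le_Rd\quad\Longrightarrow\quad c\le_Rd .
\end{equation}
Moreover, with $R^*:=\{(\delta,\gamma):(\gamma,\delta)\notin R\}$,
\begin{equation}\label{eq:dual}
c\not\le_Rd\quad\Longleftrightarrow\quad d\le_{R^*}c .
\end{equation}
Indeed, the game is determined by (F1), and it does not matter who starts. A strategy for moving first can be used when moving second by ignoring the latest symbol. A strategy for moving second can be used when moving first by opening with $\#$.

\begin{lemma}\label{lem:game}
$(n_S,n_E)\in\Win_k(\varphi)$ if and only if $c^E_{n_E}\le_{R_\varphi}c^S_{n_S}$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be winning for $\varphi$. Second maintains a history, initially empty. In each round, Second appends the symbol of First unless it is $\#$, and then evaluates $\mathcal S$. If the value is a letter, Second appends it and plays it; otherwise Second plays $\#$.

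The limit history $w$ is compatible with $\mathcal S$. It is also fair: if $w$ is infinite and $w_S$ is finite, then every long enough prefix of $w$ has been submitted to $\mathcal S$, with answer $\varepsilon$. Hence $w\models\varphi$, and Second wins by Lemma~\ref{lem:split}.

Conversely, let $f$ be winning for Second. System simulates a play of $f$ and queues the letters other than $\#$ that $f$ outputs. Each letter of Environment is fed to $f$, and each letter played by System is removed from the queue. In addition, at the start and after each letter of the history, System does the following: if the queue is empty and feeding some number of symbols $\#$ would make $f$ output a letter, the least such number is fed. Let $\mathcal S$ return the head of the queue, or $\varepsilon$ if the queue is empty.

Let $w$ be compatible and fair. If $w$ is finite, the queue ends up empty and feeding $\#^\omega$ produces no further letter. If $w$ is infinite, then infinitely many symbols are fed to $f$, and by fairness no letter stays in the queue forever. In both cases $(w_E,w_S)$ is the outcome of a play of $f$, so $w\models\varphi$.
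\end{proof}

\subsection{Patterns}

Wagner~\cite{Wag79} described Wadge reducibility between $\omega$-regular languages by the inclusion and reachability of loops in automata. Selivanov~\cite{Sel11} extended this to several colours, using trees labelled by trees; see also~\cite{PS24}. The two lemmas of this subsection adapt that theory to our game, and we include their proofs for completeness.

An \emph{automaton for} $c:\Theta^\infty\to C$ is a complete deterministic automaton over $\Theta\cup\{\#\}$ in which every state is reachable and has a self-loop labelled $\#$. A \emph{loop} is the set of edges of a nonempty closed path. Every loop has a colour, and we require that on each infinite input, the edges taken infinitely often form a loop of colour $c(u)$, where $u$ is the input with $\#$ erased.

Every regular colouring effectively has an automaton. Take the product of the finite and Muller automata given by (F1) for all colours, and add the self-loops. A loop consisting of a single $\#$-edge is coloured by the finite automata, and any other loop by the Muller automata.

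A \emph{pattern} is a finite tree whose nodes are labelled by finite $C$-labelled trees, called its inner trees. The nodes of the inner trees are the \emph{points} of the pattern, and $\gamma_z\in C$ is the label of the point $z$. A point $z'$ is an \emph{inner child} of $z$ if it is a child of $z$ in an inner tree. It is an \emph{outer child} of $z$ if $z$ and $z'$ are the roots of the inner trees of a node and of one of its children. With these two kinds of children, the points form a single tree.

An \emph{$R$-realisation} of a pattern in an automaton assigns a loop $L_z$ to each point $z$, so that
\begin{itemize}
\item the colour $\delta$ of $L_z$ satisfies $(\gamma_z,\delta)\in R$;
\item $L_{z'}\subseteq L_z$ if $z'$ is an inner child of $z$;
\item $L_{z'}$ is reachable from $L_z$ if $z'$ is an outer child of $z$.
\end{itemize}

Each automaton $\mathcal A$ has a canonical pattern. For a loop $\Lambda$, let $\tau(\Lambda)$ be the tree whose root has the colour of $\Lambda$ and whose immediate subtrees are the $\tau(\Lambda')$ for all loops $\Lambda'\subsetneq\Lambda$. Identify each strongly connected component $K$ with the loop of all its internal edges. Let $T(K)$ have root label $\tau(K)$ and immediate subtrees $T(K')$ for all components $K'\ne K$ reachable from $K$. Set $T(\mathcal A):=T(K_0)$, where $K_0$ contains the initial state. Every point $z$ of $T(\mathcal A)$ comes from a loop $\Lambda_z$, and $z\mapsto\Lambda_z$ is an $=$-realisation of $T(\mathcal A)$ in $\mathcal A$.

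\begin{lemma}\label{lem:pattern}
Let $\mathcal A$ and $\mathcal B$ be automata for $c$ and $d$. Then $c\le_Rd$ if and only if $T(\mathcal A)$ has an $R$-realisation in $\mathcal B$.
\end{lemma}

\begin{proof}
Suppose that $c\le_Rd$, and fix a finite-memory winning strategy. Form the reachable part of the product of $\mathcal A$, the memory and $\mathcal B$, with one outgoing edge at each vertex for each symbol of First. A loop $H$ of this graph projects to a loop of $\mathcal A$ and a loop of $\mathcal B$. Their colours are related by $R$, since First can reach $H$ and then go round all its edges forever.

Say that $H$ \emph{covers} a loop $\Lambda$ of $\mathcal A$ if it projects onto $\Lambda$ and contains every edge that starts at one of its vertices and projects into $\Lambda$. From any vertex above a state of $\Lambda$, follow the edges that project into $\Lambda$ down to a bottom strongly connected component of the subgraph they form. This component covers $\Lambda$, because $\Lambda$ is strongly connected and all its paths lift to the product.

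We choose loops $H_z$ covering $\Lambda_z$ from the root downwards, starting at the initial vertex. For an inner child $z'$ of $z$, start at a vertex of $H_z$ above a state of $\Lambda_{z'}$. Since $H_z$ covers $\Lambda_z$, we get $H_{z'}\subseteq H_z$. For an outer child $z'$, first lift a path from $\Lambda_z$ to $\Lambda_{z'}$, starting in $H_z$. Then $H_{z'}$ is reachable from $H_z$. The projections of the $H_z$ to $\mathcal B$ form an $R$-realisation.

Conversely, let $(L_z)_z$ be an $R$-realisation. We regard the players as walking in $\mathcal A$ and $\mathcal B$. For each point $z$ we build a strategy $f_z$, usable from any states of $\Lambda_z$ and $L_z$, which keeps Second in $L_z$ and wins if First stays in $\Lambda_z$ forever. This is the usual round-robin construction for Muller conditions~\cite{Zie98}.

Let $z_1,\dots,z_r$ be the inner children of $z$. If $r=0$, Second traverses all edges of $L_z$ in every round. This wins because $\Lambda_z$ has no proper subloop. Otherwise Second goes cyclically through phases $1,\dots,r$. In phase $j$, Second traverses all edges of $L_z$, stops at a state of $L_{z_j}$, and follows $f_{z_j}$ if First is at a state of $\Lambda_{z_j}$. The phase ends when First takes an edge outside $\Lambda_{z_j}$.

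If some phase lasts forever, Second wins by induction. If not, the edges that Second takes infinitely often are those of $L_z$. The edges that First takes infinitely often form a subloop of $\Lambda_z$ contained in no $\Lambda_{z_j}$, hence $\Lambda_z$ itself. So Second wins again.

In the whole game, Second walks to the loop of the root point $z$ and follows $f_z$. Whenever First enters a new component, this component corresponds to an outer child $z'$ of the current point. Second then walks to $L_{z'}$ and follows $f_{z'}$. This happens finitely often, so Second wins.
\end{proof}

\begin{lemma}\label{lem:basis}
Let $Y\subseteq\N$, and let $(c_n)_{n\in Y}$ be regular colourings with colours in $C$, over arbitrary finite alphabets. There is a finite $Y_0\subseteq Y$ such that for every $n\in Y$ there is $m\in Y_0$ with $c_m\le c_n$.
\end{lemma}

\begin{proof}
Order $C$ by equality. Two applications of (F5) give a well-quasi-order $\sqsubseteq$ on patterns. Let $\mathcal A_n$ be an automaton for $c_n$. It is enough to show that $T(\mathcal A_m)\sqsubseteq T(\mathcal A_n)$ implies $c_m\le c_n$.

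The embedding sends each point $z$ of $T(\mathcal A_m)$ to a point $\tilde z$ of $T(\mathcal A_n)$ with the same label. If $z'$ is an inner child of $z$, then $\tilde z'$ is a descendant of $\tilde z$ in the same inner tree, so $\Lambda_{\tilde z'}\subseteq\Lambda_{\tilde z}$. If $z'$ is an outer child, then the node containing $\tilde z'$ is a descendant of the node containing $\tilde z$. All loops of one node lie in one component, so $\Lambda_{\tilde z'}$ is reachable from $\Lambda_{\tilde z}$. Thus $z\mapsto\Lambda_{\tilde z}$ is an $=$-realisation, and Lemma~\ref{lem:pattern} applies.
\end{proof}

\subsection{From games to finitely many lassos}

Lemma~\ref{lem:basis} gives no way of finding $Y_0$, and the automata in Lemma~\ref{lem:pattern} grow with the number of processes. We now replace realisations by a condition whose shape does not depend on the second automaton.

A colouring $d$ has \emph{exponent} $N\ge1$ if
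\begin{equation}\label{eq:exp}
d(v_0\,u_0^N\,v_1\,u_1^N\cdots)=d(v_0\,u_0^{2N}\,v_1\,u_1^{2N}\cdots)
\end{equation}
for all finite, possibly empty, words $u_j,v_j$. Every multiple of $N$ is then an exponent too. Iterating~\eqref{eq:exp} shows that for each $m\geq1$, any family of disjoint factors $u_j^N$ of a word can be replaced by the $u_j^{mN}$ without changing the colour.

The next lemma encodes nested loops by nested idempotents, in the spirit of the algebraic description of Wagner's hierarchy by Carton and Perrin~\cite{CP97}. What matters for us is that the construction uses only an exponent of $d$.

\begin{lemma}\label{lem:test}
Given an automaton $\mathcal A$ for $c$ and $N\ge1$, one can compute a finite alphabet $V$ and words $s_z,e_z\in V^*$, for the points $z$ of $T(\mathcal A)$, with the following property. For every $R$ and every regular colouring $d:\Delta^\infty\to C$ of exponent $N$, we have $c\le_Rd$ if and only if some morphism $h:V^*\to\Delta^*$ satisfies
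\begin{equation}\label{eq:test}
\big(\gamma_z,\ d(h(s_z)\,h(e_z)^\omega)\big)\in R\qquad\text{for all points }z.
\end{equation}
\end{lemma}

\begin{proof}
The alphabet $V$ has three letters $\alpha_z,\beta_z,\lambda_z$ for each point $z$. If $z_1,\dots,z_r$ are the inner children of $z$, put
\[
b_{z_j}:=\alpha_{z_j}e_{z_j}e_{z_j}\beta_{z_j},\qquad e_z:=(\lambda_z\,b_{z_1}\cdots b_{z_r})^N .
\]
For the root point put $s_z:=\alpha_ze_z$. For an outer child $z'$ and an inner child $z_j$ of $z$, put
\[
s_{z'}:=s_z\,\alpha_{z'}e_{z'},\qquad s_{z_j}:=s_z\,\lambda_z\,b_{z_1}\cdots b_{z_{j-1}}\,\alpha_{z_j}e_{z_j}.
\]
Note that $s_z$ always ends with $e_z$, and that $s_{z_j}e_{z_j}$ is a prefix of $s_ze_z$. Let $\mathcal B$ be an automaton for $d$.

Suppose that $c\le_Rd$. By Lemma~\ref{lem:pattern} there is an $R$-realisation $(L_z)_z$ in $\mathcal B$. Pick a state $q_z$ in each $L_z$, and assign paths to the letters of $V$ as follows.
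\begin{itemize}
\item To $\lambda_z$, assign a closed path at $q_z$ with edge set $L_z$.
\item To $\alpha_z$, assign a path to $q_z$ from the state picked for the parent of $z$, or from the initial state if $z$ is the root.
\item If $z$ is an inner child, take this last path inside the loop of the parent, and assign to $\beta_z$ a return path inside that loop. The other $\beta_z$ are unused.
\end{itemize}
By induction, $e_z$ describes a closed path at $q_z$ with edge set exactly $L_z$, and $s_z$ describes a path from the initial state to $q_z$. Let $h$ map each letter to the label of its path, with $\#$ erased. Then $d(h(s_z)h(e_z)^\omega)$ is the colour of $L_z$, so~\eqref{eq:test} holds.

Conversely, let $h$ satisfy~\eqref{eq:test}. Put $N':=N\cdot Q!$, where $Q$ is the number of states of $\mathcal B$. Define $s'_z,e'_z$ like $s_z,e_z$, with $N'$ in place of $N$. In the expression $s_ze_z^\omega$, the $N$-th powers have bounded nesting depth, and those at a given depth are disjoint factors. Replacing $N$ by $N'$ one depth at a time therefore preserves the colour. So $h$ satisfies~\eqref{eq:test} for $s'_z,e'_z$ as well.

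Let $\hat h$ be the morphism with $\hat h(\xi):=h(\xi)\#$ for $\xi\in V$, and let $q_z$ be the state reached on $\hat h(s'_z)$. Every $N'$-th power acts idempotently on the states, and $s'_z$ ends with $e'_z$. Hence $\hat h(e'_z)$ labels a nonempty closed path at $q_z$. Its edge set $L_z$ is a loop of colour $d(h(s'_z)h(e'_z)^\omega)$.

For any child $z'$ of $z$, the word $s'_{z'}$ extends $s'_z$, so $L_{z'}$ is reachable from $L_z$. For an inner child, $s'_{z'}e'_{z'}$ is moreover a prefix of $s'_ze'_z$, so $L_{z'}\subseteq L_z$. We have obtained an $R$-realisation, and Lemma~\ref{lem:pattern} gives $c\le_Rd$.
\end{proof}

\subsection{Lassos and data automata}

To apply Lemma~\ref{lem:test} to all numbers of processes at once, we need an exponent that does not depend on this number, and a data automaton that checks~\eqref{eq:test}.

Call a set $Z$ of $r$-tuples of finite plain data words over $B$ \emph{recognisable} if some data automaton accepts exactly the concatenations $u_1\cdots u_r$ for $(u_1,\dots,u_r)\in Z$, where the positions of $u_j$ are tagged with $j$. The usual constructions show that recognisable sets are effectively closed under union, intersection and letter-to-letter images. We also need to use a component several times.

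\begin{lemma}\label{lem:copy}
Let $Z$ be a recognisable set of $r$-tuples, let $V$ be a finite alphabet, and let $t_1,\dots,t_r\in V^*$. The set of tuples $(h(\xi))_{\xi\in V}$, for the morphisms $h$ such that $(h(t_1),\dots,h(t_r))\in Z$, is effectively recognisable.
\end{lemma}

\begin{proof}
Take a data automaton for $Z$. At each position of $h(\xi)$, the new automaton guesses one output letter for each occurrence of $\xi$ in $t_1\cdots t_r$. Each occurrence thus has its own track, and the tracks together describe a relabelling of $h(t_1)\cdots h(t_r)$.

The new transducer computes, for each track, the relation that it induces on the states of the old transducer. At the end it composes these relations in the order of the occurrences and checks acceptance. The new automaton for a single process does the same with the old one. It also accepts if all its tracks are empty, since the process then does not occur in $h(t_1)\cdots h(t_r)$.
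\end{proof}

For a language $\mathcal L$ of plain data words, let
\[
\Lasso(\mathcal L):=\{(s,t):\ s,t\text{ finite and }st^\omega\in\mathcal L\}.
\]
This is the analogue for data words of a representation due to Calbrix, Nivat and Podelski~\cite{CNP93}. We say that $\mathcal L$ is \emph{tame} if $\Lasso(\mathcal L)$ is recognisable and the characteristic function of $\mathcal L$ satisfies~\eqref{eq:exp} for a single $N$, whatever finite set of processes is used.

\begin{lemma}\label{lem:tame}
Every sentence of $\OWN$ defines a tame language of plain data words. An exponent and a data automaton for its lassos can be computed.
\end{lemma}

\begin{proof}
For an elementary formula $\theta(x)$ over $B$, let $\mu_\theta$ be the map that adds to each position a bit giving the truth value of $\theta$ there. A sentence is evaluated by applying finitely many such maps, and then testing whether the last bit is set somewhere. The empty word is accepted or rejected separately. This final test defines a tame language, of exponent $1$.

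It thus suffices to prove the following: if $\mathcal L$ is tame with exponent $N$ and $\mu=\mu_\theta$, then $\mu^{-1}(\mathcal L)$ is effectively tame.

\smallskip\noindent\emph{An equivalence.}
Let $q$ be the quantifier depth of $\theta$ plus one; the extra quantifier serves to define $\lessdot$ from $\prec$. Write $u\approx v$ if
\begin{itemize}
\item $u$ and $v$ have the same $\FO$ $q$-type as ordered words over the alphabet $B\times\N$,
\item $u|p$ and $v|p$ have the same $\MSO$ $q$-type for every process $p$, and
\item $\lab(u)$ and $\lab(v)$ have the same $\MSO$ $q$-type.
\end{itemize}
By (F2), $\approx$ is compatible with finite and infinite products. Also by (F2), the truth of $\theta$ at the displayed position of $u\,(a,p)\,v$ depends only on $(a,p)$ and on the $\approx$-classes of $u$ and $v$. The three conditions deal with kinds (i), (ii) and (iii) respectively. For kind (i), note that $\sim$ is quantifier-free definable from the finitely many letters involved. For kind (ii), note that the structure is the disjoint union of its $\sim$-classes.

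Choose $M\ge2^q$ such that all $M$-th powers are idempotent in the finite monoid of $\MSO$ $q$-types of $B^*$. Over any alphabet, $u^m$ and $u^{m+1}$ have the same $\FO$ $q$-type when $m\ge2^q$, by the Ehrenfeucht--Fra\"iss\'e game on linear orders. Hence $u^M\approx u^{2M}$ for every finite $u$. The number $M$ does not depend on the processes.

\smallskip\noindent\emph{The exponent.}
Let $e_j:=u_j^M$, and compare
\[
w=v_0\,e_0^{3N}\,v_1\,e_1^{3N}\cdots\qquad\text{and}\qquad w'=v_0\,e_0^{6N}\,v_1\,e_1^{6N}\cdots.
\]
All positive powers of $e_j$ are $\approx$-equivalent. Hence each $v_j$ receives the same bits in $w$ and in $w'$, and so do the first and the last copy of each $e_j$. All remaining copies of $e_j$, in both words, have equivalent prefixes and equivalent suffixes. They therefore become one and the same marked word $\bar e_j$.

Thus $\mu(w')$ arises from $\mu(w)$ by replacing each factor $\bar e_j^{\,3N-2}$ with $\bar e_j^{\,6N-2}$. As $3N-2\ge N$, three applications of~\eqref{eq:exp} show that $\mu(w)\in\mathcal L$ if and only if $\mu(w')\in\mathcal L$. So $\mu^{-1}(\mathcal L)$ has exponent $3NM$.

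\smallskip\noindent\emph{The lassos.}
Let $\mathcal K$ be the language of correctly marked words, defined by $\forall x,\ \mathrm{bit}(x)\leftrightarrow\theta(x)$. In $st^\omega=s(t^M)^\omega$, all copies of $t^M$ after the first have equivalent prefixes and equal suffixes, so they receive the same bits. Consequently $\mu(st^\omega)\in\mathcal L$ if and only if the pair $(st^M,t^M)$ is obtained by erasing the bits from some pair in $\Lasso(\mathcal L)\cap\Lasso(\mathcal K)$. By Lemma~\ref{lem:copy} and the other closure properties, it remains to recognise $\Lasso(\mathcal K)$. From now on, $s$ and $t$ carry bits.

For kind (iii), the $q$-type of $\lab(st^\omega)$ is computable from those of $\lab(s)$ and $\lab(t)$. The transducer alone can check it.

For kind (ii), the transducer guesses $q$-types on some positions. The automaton for a process $p$ checks that exactly one of its positions carries a guess, and that this guess is the $q$-type of $(s|p)(t|p)^\omega$. The transducer combines the guesses into the $q$-type of the disjoint union, which determines membership in $\mathcal K$.

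For kind (i), let $\theta=\exists y,\chi(x,y)$. Suppose $t\neq\varepsilon$. Number the copies of $t$ in $st^\omega$ from $1$, and regard $s$ as copy $0$. Fix $x$ in copy $j$, and let $y$ be a fixed position of $t$ taken in copy $\ell\ge1$. The quantifier-free type of $(x,y)$ is the same for all $\ell\ge j+2$, and it is the same for all $\ell\le j-2$. This has two consequences. First, $\theta$ has the same truth value at corresponding positions of all copies $j\ge3$. Second, a position of $st^3$ has a witness $y$ in $st^\omega$ if and only if it has one in $st^5$.

So $st^\omega\in\mathcal K$ if and only if the bits of the prefix $st^3$ are correct in the finite word $st^5$. This equivalence also holds for $t=\varepsilon$. Its right-hand side is a two-variable property of the tagged pair $(st^3,t^2)$. We conclude by (F3) and Lemma~\ref{lem:copy}.
\end{proof}

\subsection{The decision procedure}

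\begin{lemma}\label{lem:periodic}
Given an automaton for a colouring $c$, a relation $R\subseteq C\times C$ and a player $i$, the set $\{n\in\N: c\le_Rc^i_n\}$ is effectively ultimately periodic.
\end{lemma}

\begin{proof}
For each $\delta\in C$, the language $\mathcal L_\delta:=\{u:\tp(u)=\delta\}$ is defined by a sentence of $\OWN$, so it is tame by Lemma~\ref{lem:tame}. Let $N$ be a common multiple of the exponents obtained. Then every $c^i_n$ has exponent $N$, since the header can be absorbed into $v_0$ in~\eqref{eq:exp}. Apply Lemma~\ref{lem:test} to $c$ and $N$, and consider the tuples $(g,(h(\xi))_{\xi\in V})$ of finite plain data words such that
\begin{enumerate}
\item $\lab(g)\in\square^i_1\cdots\square^i_k(\square^i)^*$, and $\lab(h(\xi))\in A_i^*$ for all $\xi\in V$;
\item every process occurring in the tuple occurs exactly once in $g$;
\item for each point $z$, the pair $(g\,h(s_z),h(e_z))$ lies in $\Lasso(\mathcal L_\delta)$ for some $\delta$ with $(\gamma_z,\delta)\in R$.
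\end{enumerate}
The first two conditions say that $g$ is a header and that $h$ uses only letters available to player $i$ on the processes of $g$. The third is~\eqref{eq:test}. Hence $c\le_Rc^i_n$ if and only if some such tuple has exactly $n$ labels $\square^i$.

A data automaton checks the first two conditions directly, and the third by Lemma~\ref{lem:copy}. By (F3), the label sequences of these tuples form a VASS language. Erase every letter except $\square^i$ and apply (F4).
\end{proof}

The proof of the main theorem uses this lemma twice: to compare a player with the same player on fewer processes, and then to compare the two players.

\begin{theorem}\label{th:main}
Given $A$, a sentence $\varphi\in\OWN$, a number $k$ and ultimately periodic sets $X,Y\subseteq\N$, the sets
\begin{align*}
W_\exists&:=\{n_S:\ (n_S,n_E)\in\Win_k(\varphi)\text{ for some }n_E\in Y\},\\
W_\forall&:=\{n_E:\ (n_S,n_E)\in\Win_k(\varphi)\text{ for all }n_S\in X\}
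\end{align*}
are effectively ultimately periodic. Hence one can decide whether $\Win_k(\varphi)$ meets $X\times Y$, and whether it contains $X\times Y$. In particular, $\PS(\OWN)$ and $\PS(\FO^2[\sim,\prec,\lessdot])$ are decidable.
\end{theorem}

\begin{proof}
For each $m$, Lemma~\ref{lem:periodic} computes the ultimately periodic set
\[
U_m:=\{n:\ c^E_m\le c^E_n\}.
\]
For $b=0,1,2,\dots$, test whether $Y\subseteq\bigcup_{m\in Y,\,m\le b}U_m$. Each test is decidable, and by Lemma~\ref{lem:basis} one of them succeeds. Fix such a $b$. We claim that
\[
W_\exists=\bigcup_{m\in Y,\,m\le b}\{n:\ c^E_m\le_{R_\varphi}c^S_n\}.
\]
The inclusion from right to left follows from Lemma~\ref{lem:game}. Conversely, let $(n_S,n_E)\in\Win_k(\varphi)$ with $n_E\in Y$. There is $m\in Y$ with $m\le b$ and $n_E\in U_m$. Then $c^E_m\le c^E_{n_E}\le_{R_\varphi}c^S_{n_S}$, and~\eqref{eq:trans} gives $c^E_m\le_{R_\varphi}c^S_{n_S}$. This proves the claim. By Lemma~\ref{lem:periodic}, $W_\exists$ is effectively ultimately periodic.

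By Lemma~\ref{lem:game} and~\eqref{eq:dual}, the complement of $W_\forall$ is
\[
\{n_E:\ c^S_{n_S}\le_{R_\varphi^*}c^E_{n_E}\text{ for some }n_S\in X\}.
\]
The same argument applies to this set, with the players exchanged. The two decision problems amount to $W_\exists\cap X\ne\emptyset$ and $Y\subseteq W_\forall$.
\end{proof}

No algorithm for this problem is primitive recursive. Indeed, take $A_E=\emptyset$, relativise a sentence of $\FO^2[\sim,<,+1]$ to positions, and require the word to be empty or to have a last position. This reduces finite satisfiability to $\PS(\FO^2[\sim,\prec,\lessdot])$. Finite satisfiability is at least as hard as VASS reachability~\cite{BDMSS11}, which is Ackermann-hard~\cite{CO21,Ler21}.

\section{Undecidability results}

Theorem~\ref{th:main} keeps the players apart in two ways. The logic does not order the actions of one against those of the other, and the constraints on $n_S$ and $n_E$ are independent. We show that neither restriction can be dropped.

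Both proofs reduce from the halting problem for two-counter machines~\cite{Min67}, in the following form. A machine has a finite set $\mathcal T$ of transitions, some of which are \emph{halting}. Each transition has a target state. It increments a counter, decrements it, tests it for zero, or does nothing. One transition, $\mathsf{start}$, does nothing and has no source. Every other transition has a source state. By inserting intermediate states, we may assume that sources differ from targets, and that the target of a zero test is the target of no other transition.

A \emph{run} is a finite sequence of transitions that is empty or begins with $\mathsf{start}$, and in which each later transition leaves the target of the previous one. The counters, initially zero, must stay nonnegative and be zero when tested. The machine \emph{halts} if some run contains a halting transition.

\subsection{Undecidability with one comparison between the players}

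Let $\cut(x)$ hold if $x$ is immediately followed, in the whole data word, by the first action of Environment. This unary predicate holds at most once, and reveals nothing else about the interleaving.

\begin{theorem}\label{th:cut}
$\PS(\FO^2[\sim,\prec,\lessdot,\cut])$ is undecidable, even when $|A_E|=1$.
\end{theorem}

\begin{proof}
Let $A_S:=\mathcal T$. As in~\cite{GL23}, the value of a counter is the number of processes on which it has been incremented but not yet decremented. The sentence is the conjunction of the following conditions.
\begin{enumerate}
\item Environment has a process.
\item The actions of System form a finite path of transitions, from $\mathsf{start}$ to a halting transition.
\item Each process carries at most one increment and at most one decrement. Each decrement is preceded on its process by an increment of the same counter.
\item If $\cut$ holds at a zero test of a counter, then every increment of that counter before the cut has a decrement on the same process before the cut.
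\end{enumerate}
Two variables suffice. In particular, ``$x$ is before the cut'' is $\exists y,\ x\prec y\land\cut(y)$.

If the machine halts, System plays a run ending in a halting transition and ignores Environment. Each increment goes to a fresh process, and each decrement goes to a process with an unmatched increment of that counter. By fairness the run is completed, and all four conditions hold when $n_E=1$ and $n_S$ is large enough.

Conversely, take a winning strategy, and let $u$ be the execution in which Environment never acts. By conditions 2 and 3, $u$ is a path to a halting transition along which the counters stay nonnegative. Let $u'$ be a prefix of $u$ ending with a zero test. By condition 1, there is a compatible fair execution in which Environment acts once, just after $u'$. Condition 4 for this execution shows that the tested counter is zero after $u'$. Hence $u$ is a run.
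\end{proof}

\subsection{Undecidability with equally many processes}

Here no order is needed at all. Numbers are compared by races in which the players take turns spending a process, a device related to the absence of cutoffs observed in~\cite{BBLS20}. When both players have $n$ processes, a race between the processes that remain also compares the numbers already used.

\begin{theorem}\label{th:diag}
Given $A$ and $\varphi\in\FO^2[\sim]$, it is undecidable whether $(n,n)\in\Win_0(\varphi)$ for some $n$.
\end{theorem}

\begin{proof}
\emph{Runs as inequalities.}
For $\bx\in\N^{\mathcal T}$ and $I\subseteq\mathcal T$, let $\bx(I):=\sum_{t\in I}\bx(t)$. Let $\mathrm{In}_q$ and $\mathrm{Out}_q$ be the sets of transitions with target $q$ and with source $q$. Let $\mathrm{Inc}_j$ and $\mathrm{Dec}_j$ be the sets of increments and decrements of counter $j$. Define $\Valid(\bx,\by)$ as the conjunction of
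\begin{align*}
&\bx(\{t\})\le\by(\{t\})&&\text{for each transition }t,\\
&\bx(\mathrm{Out}_q)\le\by(\mathrm{In}_q)&&\text{for each state }q,\\
&\bx(\mathrm{Dec}_j)\le\by(\mathrm{Inc}_j)&&\text{for each counter }j,\\
&\bx(\mathrm{In}_q)\le\by(\mathrm{Out}_q)\ \lor\ \bx(\mathrm{Inc}_j)\le\by(\mathrm{Dec}_j)&&\text{for each zero test of $j$ with target }q.
\end{align*}
This is a positive Boolean combination of \emph{atoms} $\kappa$ of the form $\bx(I_\kappa)\le\by(J_\kappa)$. We use the following observation.
\begin{itemize}
\item[$(*)$] A sequence of transitions with at most one $\mathsf{start}$ is a run if and only if $\Valid(\bx,\bx)$ holds for the Parikh vector $\bx$ of each of its prefixes.
\end{itemize}
This follows by induction on the length. After a run, $\bx(\mathrm{In}_q)-\bx(\mathrm{Out}_q)$ is $1$ at the current state, if there is one, and $0$ elsewhere. Since sources differ from targets, the second line says that the first transition is $\mathsf{start}$ and that each later one leaves the current state. The third line says that the counters are nonnegative. The fourth then says that a counter which has just been tested is zero.

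\smallskip\noindent\emph{The formula.}
Each player has a copy of the following actions: the transitions in $\mathcal T$, an action $\mathsf{done}$, and actions $r_\kappa,r'_\kappa$ for each atom $\kappa$. A process has \emph{label} $t$ if $t$ has been played on it. A labelled process is \emph{closed} if $\mathsf{done}$ has been played on it, and \emph{open} otherwise. A process is \emph{$\kappa$-spent} if $r_\kappa$ has been played on it, and \emph{$\kappa$-active} if moreover $r'_\kappa$ has not. The following statements are expressible in $\FO^2[\sim]$.
\begin{itemize}
\item $\WF_S$: among the processes of System, each has at most one label, at most one is open, and at most one has label $\mathsf{start}$. For each $\kappa$, no $\kappa$-spent one is closed with a label in $I_\kappa$.
\item $\WF_E$: each process of Environment has at most one label. For each $\kappa$, no $\kappa$-spent one has a label in $J_\kappa$.
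\item $\Ahead$: System has a closed process with a halting label; or for some $t$, exactly one player has an open process with label $t$; or Environment has a $\kappa$-spent process for some $\kappa$.
\item $\Race_\kappa$: System has a $\kappa$-active process if and only if Environment has one.
\end{itemize}
Let $\Valid[\Race]$ be obtained by replacing each atom $\kappa$ of $\Valid$ with $\Race_\kappa$, and put
\[
\varphi:=\WF_S\land\big(\neg\WF_E\lor(\Ahead\land\Valid[\Race])\big).
\]
By Lemma~\ref{lem:game} we may reason in the turn-based game, and let the player whose strategy we describe output finite words. The truth of $\varphi$ depends only on the set of actions played on each process, and these sets stabilise. So System wins by making $\varphi$ true at the end of each of its turns, and Environment wins by making it false at the end of each of its turns.

At any moment, let $\bx(t)$ be the number of \emph{closed} processes of System with label $t$. Let $\by(t)$ be the number of \emph{all} processes of Environment with label $t$.

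\smallskip\noindent\emph{If the machine halts.}
Let $t_1\cdots t_n$ be a run with $t_n$ halting, and give each player $n$ processes. System maintains $\WF_S$ and passes if $\WF_E$ fails, so we consider only turns at which $\WF_E$ holds.

As long as Environment has no spent process, System spends none, and every $\Race_\kappa$ holds. If $\Ahead$ is false, System closes its open process if it has one, and otherwise labels a fresh process with the next transition of the run. Either move restores $\Ahead$.

When System opens its $j$-th process, Environment has no open process. When System closes it, Environment has an open process with label $t_j$. These processes of Environment are therefore distinct for distinct $j$, and so $\bx\le\by$. Also, $\Valid(\bx,\bx)$ holds by $(*)$.

Once Environment has a spent process, $\Ahead$ holds forever, and System no longer changes $\bx$. For every atom with $\bx(I_\kappa)\le\bx(J_\kappa)$, System restores $\Race_\kappa$ at each turn. It does so by deactivating its $\kappa$-active process, or by activating a new one among the $n-\bx(I_\kappa)$ processes allowed by $\WF_S$.

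At each activation Environment has a $\kappa$-active process, and at some moment between two activations it has none. So when the $m$-th activation is needed, Environment has at least $m$ processes that are $\kappa$-spent. By $\WF_E$,
\[
m\le n-\by(J_\kappa)\le n-\bx(J_\kappa)\le n-\bx(I_\kappa),
\]
and the activation is possible. As $\Valid$ is positive, $\Valid[\Race]$ holds after each turn. Hence $(n,n)\in\Win_0(\varphi)$.

\smallskip\noindent\emph{If the machine does not halt.}
Fix any $n$. Environment maintains $\WF_E$ and passes if $\WF_S$ fails, so we consider only turns at which $\WF_S$ holds.

At first, Environment copies the labels of processes of System. It keeps a list $p_1,\dots,p_m$ of distinct copied processes, with labels $t_1,\dots,t_m$, so that $\by$ is the Parikh vector of $t_1\cdots t_m$. When $m\geq1$, the invariant is as follows: $p_1,\dots,p_{m-1}$ and their copies are closed, $t_1\cdots t_{m-1}$ is a run, and the copy of $p_m$ is open as long as $p_m$ is.

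Consider a turn at which $\Valid(\bx,\by)$ holds. Then $\bx\le\by$, so $\bx$ is the Parikh vector of $t_1\cdots t_{m-1}$ or of $t_1\cdots t_m$. In the second case $t_1\cdots t_m$ is a run, by $(*)$. In both cases $\bx$ is the Parikh vector of a run, so no closed process of System has a halting label.

If $p_m$ is open, Environment passes. Otherwise, or if $m=0$, we have $\bx=\by$, and $t_1\cdots t_m$ is a run. Environment then closes its open process, if any. If System has an open process, this becomes $p_{m+1}$, and Environment copies its label to a fresh process. There is one, since $m+1\le n$. In all cases the invariant is kept and $\Ahead$ is false, so $\varphi$ is false.

At the first turn at which $\Valid(\bx,\by)$ fails, Environment stops copying. From then on $\by$ is constant and $\bx$ can only grow. For every atom $\kappa$ that is false at this turn, Environment makes $\Race_\kappa$ false at each turn. It does so by deactivating its $\kappa$-active process, or by activating a new one among the $n-\by(J_\kappa)$ processes allowed by $\WF_E$.

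At each activation System has no $\kappa$-active process, and at some moment between two activations it has one. So when the $\ell$-th activation is needed, System has at least $\ell-1$ processes that are $\kappa$-spent. By $\WF_S$,
\[
\ell-1\le n-\bx(I_\kappa)<n-\by(J_\kappa),
\]
and the activation is possible. As $\Valid$ is positive, $\Valid[\Race]$ is false after each turn. Hence $(n,n)\notin\Win_0(\varphi)$.
\end{proof}

In particular, Theorem~\ref{th:main} cannot be strengthened to compute a Presburger definition of $\Win_0(\varphi)$, even for $\FO^2[\sim]$.

\section{Conclusion}

With a given number of shared processes, synthesis stays decidable when two-variable logic may compare any two actions of the same player. One comparison between the players, or an equality between their numbers of processes, makes it undecidable.

Two questions remain. Our procedure terminates by Kruskal's theorem, and we have no upper bound to match the Ackermann lower bound. We also do not know whether one can decide, for $\OWN$, if for every $n_E$ there is some $n_S$ with which System wins. This would seem to require computing all the patterns that System can realise with unboundedly many processes, whereas Theorem~\ref{th:main} tests only finitely many.

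\begin{thebibliography}{99}

\bibitem{ASSZ24}
A.~Anand, S.~Schmitz, L.~Sch\"utze, G.~Zetzsche.
Verifying unboundedness via amalgamation.
LICS 2024. arXiv:2405.10296.

\bibitem{BBLS20}
B.~B\'erard, B.~Bollig, M.~Lehaut, N.~Sznajder.
Parameterized synthesis for fragments of first-order logic over data words.
FoSSaCS 2020, pp.~97--118. arXiv:1910.14294.

\bibitem{BDMSS11}
M.~Boja\'nczyk, C.~David, A.~Muscholl, T.~Schwentick, L.~Segoufin.
Two-variable logic on data words.
ACM Trans. Comput. Log. 12(4), 2011.

\bibitem{BL69}
J.~R.~B\"uchi, L.~H.~Landweber.
Solving sequential conditions by finite-state strategies.
Trans. Amer. Math. Soc. 138, 1969.

\bibitem{CNP93}
H.~Calbrix, M.~Nivat, A.~Podelski.
Ultimately periodic words of rational $\omega$-languages.
MFPS 1993.

\bibitem{CP97}
O.~Carton, D.~Perrin.
Chains and superchains for $\omega$-rational sets, automata and semigroups.
Internat. J. Algebra Comput. 7, 1997.

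\bibitem{CO21}
W.~Czerwi\'nski, \L.~Orlikowski.
Reachability in vector addition systems is Ackermann-complete.
FOCS 2021.

\bibitem{GL23}
J.~Grange, M.~Lehaut.
First order synthesis for data words revisited.
arXiv:2307.04499, 2023.

\bibitem{GL24}
J.~Grange, M.~Lehaut.
Synthesis for prefix first-order logic on data words.
FORTE 2024, LNCS 14678, pp.~82--98. arXiv:2404.14517.

\bibitem{HJ94}
D.~Hauschildt, M.~Jantzen.
Petri net algorithms in the theory of matrix grammars.
Acta Informatica 31, 1994.

\bibitem{Kru60}
J.~B.~Kruskal.
Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture.
Trans. Amer. Math. Soc. 95, 1960.

\bibitem{Ler21}
J.~Leroux.
The reachability problem for Petri nets is not primitive recursive.
FOCS 2021.

\bibitem{Mak04}
J.~A.~Makowsky.
Algorithmic uses of the Feferman--Vaught theorem.
Ann. Pure Appl. Logic 126, 2004.

\bibitem{Min67}
M.~L.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
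Prentice-Hall, 1967.

\bibitem{PS24}
V.~Podolskii, V.~Selivanov.
Complexity aspects of the extension of Wagner's hierarchy to $k$-partitions.
arXiv:2409.06977, 2024.

\bibitem{Sel11}
V.~Selivanov.
A fine hierarchy of $\omega$-regular $k$-partitions.
CiE 2011.

\bibitem{She75}
S.~Shelah.
The monadic theory of order.
Ann. of Math. 102, 1975.

\bibitem{Tho97}
W.~Thomas.
Languages, automata, and logic.
In \emph{Handbook of Formal Languages}, vol.~3. Springer, 1997.

\bibitem{Wad83}
W.~W.~Wadge.
\emph{Reducibility and Determinateness on the Baire Space}.
PhD thesis, University of California, Berkeley, 1983.

\bibitem{Wag79}
K.~Wagner.
On $\omega$-regular sets.
Information and Control 43, 1979.

\bibitem{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
Theoret. Comput. Sci. 200, 1998.

\end{thebibliography}

\end{document}
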